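# Sharp and Rate-Optimal Estimation of Binary Response Models with Count Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** When regressors have finite support, the maximum score estimator fails to converge to the identified set whenever some choice probability equals $1/2$. We ask what happens when the regressors are discrete but unbounded, as counts are. The pattern reverses: maximum score converges to the identified set at such ties, and can fail to do so without them. We then find its rate of convergence at typical parameter values. With $d+1$ Poisson regressors the slopes converge at rate $(\log\log n/\log n)^{d+1}$. With power tails of exponent $\gamma$ the rate is $n^{-(d+1)/(\gamma+2d)}$. For regressors with finite variance, no estimator improves on these rates under unknown heteroskedasticity. For thin tails and a randomly drawn parameter, the rescaled set of maximizers converges to a polytope cut out by a random lattice. The law of this polytope does not depend on the error distribution.

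## 1 Introduction

The theory of Manski's (1975, 1985) maximum score estimator has two branches. With a continuous regressor, standard conditions give point identification and the rate $n^{-1/3}$ (Kim and Pollard 1990). With finitely supported regressors, the identified set is a polyhedron (Komarova 2013).

Khan, Komarova and Nekipelov (2024, hereafter KKN) call an estimator *sharp* if it converges in probability to the identified set. They show that maximum score is sharp exactly when there is no *tie*, meaning no support point with choice probability $1/2$. Their assumptions ask only that the regressors be discrete, but their proofs use a finite support. Numbers of visits, purchases or patents are discrete and have no natural upper bound. Which branch of the theory covers them?

We show that neither does, and we obtain three results for this case.

First, maximum score is sharp at ties. When the slopes are rational, one tie forces infinitely many, and the sampling noise at those points pins down the intercept.

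Second, we determine the rate of convergence and show that it is optimal. With $d+1$ count regressors the rates are as follows.

| Regressors | Intercept | Slopes |
|---|---|---|
| Poisson | $(\log\log n/\log n)^{d}$ | $(\log\log n/\log n)^{d+1}$ |
| Negative binomial | $(\log n)^{-d}$ | $(\log n)^{-d-1}$ |
| Mass function of order $(1+\lvert x\rvert)^{-\gamma}$ | $n^{-d/(\gamma+2d)}$ | $n^{-(d+1)/(\gamma+2d)}$ |

In the last row, optimality is proved for $\gamma>d+3$, which is the condition for a finite variance. At $\gamma=d+3$ the slope exponent equals $1/3$.

Third, in the first two rows we find the limit distribution of the whole set of maximizers. We also show that the data cannot exclude any interior point of this set.

The closest earlier work we know is in image analysis. Hall and Raimondo (1997, 1998) recover a planar boundary from a colored grid, and show that an $m\times m$ grid determines almost every line to within $m^{-1}$, up to logarithms. The geometry behind our rates for $d=1$ is theirs. The polygon of lines that share a digitization appears in Dorst and Smeulders (1984). In our problem the grid is sampled with decaying probabilities, and the signal vanishes at the points nearest the boundary.

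Random lattices describe the fine structure of linear forms modulo one (Marklof 2000), and we use an equidistribution result in the form given by Kleinbock (1999). Our second moment argument is classical (Cassels 1957, Chapter VII). The device of matching choice probabilities by rescaling the errors is familiar from Manski (1988) and Khan (2013). Blevins (2015) studies rates of set estimators in binary response models, and Khan, Komarova and Nekipelov (2026) extend KKN to a class of estimators whose limits are supported on finitely many regions. We know of no earlier rate, lower bound or limit law for this model with count regressors.

Section 2 presents the model and its identified set. Section 3 treats sharpness and rates, Section 4 gives the random set limit, and Section 5 concludes. Proofs are in the Appendix.

## 2 Identification and Sharpness

Let $\mathbb N=\{0,1,\dots\}$ and $X=(Z,V)\in\mathbb N\times\mathbb N^d$, with $d\ge1$. The coefficient of $Z$ is normalized to one, and
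$$Y=\mathbf 1\{u_\alpha(X)-\epsilon\ge0\},\qquad u_\alpha(z,v)=z-a-b\cdot v .$$
The true parameter is $\alpha=(a,b)$, and $\alpha^*=(a^*,b^*)$ denotes a candidate value. We write $|\cdot|$ for the $\ell^1$ norm and $\|\cdot\|$ for the maximum norm.

**Assumption 1.**

(i) The observations $(Y_i,X_i)$, $i\le n$, are i.i.d.

(ii) The parameter space $\mathcal A\subset\mathbb R^{d+1}$ is a compact box with nonempty interior, on which $b_1>0$.

(iii) $w(x)=P(X=x)>0$ for all $x\in\mathbb N^{d+1}$.

(iv) For some $L>0$, the distribution function $G(t|x)=P(\epsilon\le t\mid X=x)$ satisfies $G(0|x)=1/2$ and $|2G(t|x)-1|\ge L\min(|t|,1)$.

Let $\mathcal G_L$ be the class of distributions in (iv). That condition follows from KKN's median restriction and density bound. Part (ii) says that two of the counts move the index in opposite directions. If all of them moved it the same way, only finitely many support points would matter.

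As in KKN, the identified set is
$$\mathcal A_0=\{\alpha^*\in\mathcal A:\ \operatorname{sign}u_{\alpha^*}(x)=\operatorname{sign}u_\alpha(x)\text{ for all }x\},$$
with $\operatorname{sign}0=0$. An estimator $\widehat{\mathcal A}$ is sharp at $\alpha$ if $d_H(\widehat{\mathcal A},\mathcal A_0)\to0$ in probability, where $d_H$ is the Hausdorff distance. The following description is an elementary consequence of Kronecker's theorem.

**Proposition 2.1.** *Suppose Assumption 1 holds. If $b\notin\mathbb Q^d$, then $\mathcal A_0=\{\alpha\}$. If $b\in\mathbb Q^d$ has least common denominator $q$, there are two cases.*

*(a) If $qa\in\mathbb Z$, there are infinitely many ties and $\mathcal A_0=\{\alpha\}$.*

*(b) If $qa\notin\mathbb Z$, there are no ties and $\mathcal A_0=\{(a^*,b)\in\mathcal A:\lfloor qa\rfloor<qa^*<\lceil qa\rceil\}$.*

**Illustrative Design.** Take $d=1$, with $Z$ and $V$ independent Poisson variables. The slope is always identified. For $b=p/q$ in lowest terms, the intercept is known only up to an interval of length $1/q$, unless there is a tie. For irrational $b$ it is identified. Both the point identified and the partially identified values are therefore dense in $\mathcal A$.

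## 3 Maximum Score Estimator

The maximum score estimator is the set
$$\widehat{\mathcal A}_{ms}=\arg\max_{\alpha^*\in\mathcal A}\sum_{i=1}^n(2Y_i-1)\mathbf 1\{u_{\alpha^*}(X_i)\ge0\}.$$
The trimmed estimator $\widehat{\mathcal A}_{tr}$ is defined in the same way, using only support points observed at least $(\log n)^2$ times.

### 3.1 Analysis of sharpness

**Theorem 3.1.** *Suppose Assumption 1 holds and $\alpha$ is interior to $\mathcal A$.*

*(a) If $\mathcal A_0=\{\alpha\}$, then $\widehat{\mathcal A}_{ms}$ is sharp. In particular, it is sharp whenever there is a tie.*

*(b) $\widehat{\mathcal A}_{tr}$ is sharp at every such $\alpha$.*

*(c) There is a design without ties in which $\widehat{\mathcal A}_{ms}$ is not sharp.*

At a rational slope, part (a) cannot be read off the population objective, which is maximized on a whole interval of intercepts. In the Illustrative Design the ties lie along a half-line. Their scores, summed inward from infinity, behave like a Brownian motion started at zero, and so take both signs. It therefore pays to tilt the fitted boundary until it crosses the half-line. The crossing point stays bounded in probability while the tilt vanishes, so the intercept converges.

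This sharpness has a price. With logistic errors, contiguity shows that the estimator still converges to $\{\alpha\}$ when the intercept drifts as $a+t/\sqrt n$. For rational $b$ and $t\ne0$, the identified sets along that sequence are segments. Thus the local adaptation that KKN establish at ties is lost.

### 3.2 Rate of convergence

Within radius $R$, the support points closest to a typical boundary have an index of order $R^{-d}$. Learning the sign of such an index takes about $R^{2d}$ observations at that point. The next assumption defines the radius $R_n$ at which these observations run out.

**Assumption 2.** There are $R_n\to\infty$, $\gamma>d+1$ and $0<c_1<C_1$ such that, for large $n$,
$$nw(x)\ge c_1R_n^{2d}\ \text{ if }|x|\le c_1R_n,\qquad nw(x)\le C_1R_n^{2d}(R_n/|x|)^{\gamma}\ \text{ if }|x|\ge C_1R_n .$$

The Appendix verifies this in three cases. Here $I$ is any norm, and the asymptotics are as $|x|\to\infty$.

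- **(T1)** $-\log w(x)\sim I(x)\log I(x)$, with $R_n=\log n/\log\log n$. This covers independent Poisson counts, with $I(x)=|x|$.
- **(T2)** $-\log w(x)\sim I(x)$, with $R_n=\log n$. This covers independent negative binomial counts.
- **(T3)** $w(x)\asymp(1+|x|)^{-\gamma}$, with $R_n=n^{1/(\gamma+2d)}$.

In (T1) and (T2), every $\gamma$ is admissible. Define the scaling and the normalized error by
$$D_n(a,b)=(R_n^da,\ R_n^{d+1}b),\qquad e_n=\sup_{\alpha^*\in\widehat{\mathcal A}_{ms}}\|D_n(\alpha^*-\alpha)\| .$$
The intercept is unidentified on a dense set, so no bound on $e_n$ can be uniform in $\alpha$. We instead bound the measure of the exceptional parameter values, using upper integrals where needed.

**Theorem 3.2.** *Under Assumptions 1 and 2 there is a constant $C$ such that, for large $n$ and $1\le H\le R_n^d$,*
$$\int_{\mathcal A}\sup_{G\in\mathcal G_L}P_{\alpha,G}(e_n>H)\,d\alpha\le \frac CH .$$
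*Moreover, for every $\delta>0$ and almost every fixed $\alpha$,*
$$\sup_{G\in\mathcal G_L}P_{\alpha,G}\big(e_n>(\log R_n)^{1+\delta}\big)\to0 .$$

### 3.3 Optimality

For a positive function $\sigma$, let $G_\sigma(t|x)=G(t/\sigma(x)\,|\,x)$. If $G\in\mathcal G_L$ and $\sigma\le2$, then $G_\sigma\in\mathcal G_{L/2}$.

**Theorem 3.3.** *Suppose Assumptions 1 and 2 hold with $\gamma>d+3$, and $G$ has uniformly bounded densities. Let $\alpha_k$ be a coordinate of $\alpha$, with $r_n=R_n^{-d}$ for the intercept and $r_n=R_n^{-d-1}$ for a slope. There is a constant $C$ such that every sequence of estimators $\hat\alpha_k$ satisfies, for all $\eta\in(0,1)$,*
$$\limsup_n\int_{\mathcal A}\ \inf_{1/2\le\sigma(\cdot)\le2}P_{\alpha,G_\sigma}\big(|\hat\alpha_k-\alpha_k|<\eta r_n\big)\,d\alpha\le C\sqrt\eta .$$

Theorems 3.2 and 3.3 both average over the parameter and take the worst case over the errors. Their rates match in every coordinate, with no logarithmic gap. The lower bound applies even when $w$ is known and the errors are known to be normal with a standard deviation between $1/2$ and $2$.

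## 4 Random Set Limit

With thin tails, the sample has an abrupt edge.

**Assumption 3.** There is a norm $I$ such that, for each $\eta\in(0,1)$,
$$R_n^{-2d}\min_{I(x)\le(1-\eta)R_n}nw(x)\to\infty,\qquad nP\big(I(X)>(1+\eta)R_n\big)\to0 .$$

This holds in (T1) and (T2). The support points inside the edge define the polyhedron
$$\mathcal A_n(\alpha)=\{\alpha^*\in\mathbb R^{d+1}:\ u_\alpha(x)u_{\alpha^*}(x)\ge0\text{ for all }x\in\mathbb N^{d+1}\text{ with }I(x)\le R_n\}.$$

An *affine lattice* is a translate of a lattice of covolume one in $\mathbb R\times\mathbb R^d$. The space of affine lattices has a unique probability measure $\mu$ invariant under affine maps of determinant one. For an affine lattice $\Lambda$, define
$$\Gamma_b=\{y\in\mathbb R^d:\ y\ge0,\ b\cdot y\ge0,\ I(b\cdot y,y)\le1\},$$
$$\Pi(\Lambda,b)=\{(h_0,h_1):\ s(s-h_0-h_1\cdot y)\ge0\text{ for all }(s,y)\in\Lambda\text{ with }y\in\Gamma_b\}.$$
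Thus $\Pi(\Lambda,b)$ collects the hyperplanes that split the lattice points above $\Gamma_b$ as the hyperplane $s=0$ does.

**Theorem 4.1.** *Suppose Assumptions 1–3 hold, and $\alpha$ is drawn from any fixed density on $\mathcal A$.*

*(a) With probability tending to one, $\operatorname{cl}\widehat{\mathcal A}_{ms}=\mathcal A_n(\alpha)$.*

*(b) Let $\Lambda\sim\mu$ be independent of $\alpha$. Jointly with $\alpha$, and in the Hausdorff metric,*
$$D_n\big(\operatorname{cl}\widehat{\mathcal A}_{ms}-\alpha\big)\ \xrightarrow{d}\ \Pi(\Lambda,b).$$
*The limit is almost surely a bounded polytope with $0$ in its interior.*

*(c) Let $P^n_{\alpha,G}$ be the law of the sample, and let $\sigma$ range over positive functions equal to one outside a finite set. Then*
$$\sup_{\alpha^*\in\operatorname{int}\mathcal A_n(\alpha)}\ \inf_\sigma\ d_{TV}\big(P^n_{\alpha,G},P^n_{\alpha^*,G_\sigma}\big)\ \xrightarrow{p}\ 0 .$$

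Parts (a) and (c) are a form of sharpness at the scale of the estimation error. The set of maximizers contains the truth with probability tending to one. Each of its interior points is, for some heteroskedasticity, asymptotically indistinguishable from the truth. In the Illustrative Design $\Gamma_b=[0,1/(1+b)]$, so the limit involves neither the errors nor the Poisson means.

KKN also study the $\tau$-quantile of $\operatorname{cl}\widehat{\mathcal A}_{ms}$, the set of points it covers with probability at least $\tau$ given $\alpha$. The next result identifies this quantile. It also shows why $\alpha$ must be random in Theorem 4.1.

**Corollary 4.2.** *Under the conditions of Theorem 4.1:*

*(a) For each $\tau\in(0,1)$, the $\tau$-quantile equals $\mathcal A_n(\alpha)$ with probability tending to one.*

*(b) For almost every fixed $\alpha$, the set $D_n(\operatorname{cl}\widehat{\mathcal A}_{ms}-\alpha)$ has no limit in distribution.*

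## 5 Conclusions

Count regressors restore point identification at almost every parameter value, and they remove the failure of maximum score at ties. The information arrives slowly, however. For the standard count distributions the optimal rate is a power of a logarithm, and the estimation error is determined by the position of the boundary relative to the integer lattice.

We have not derived the limit law under power tails or the optimal rate when the variance is infinite. Designs that mix counts with dummy variables, and panel versions of the model, also remain to be studied.

## Appendix

### A.1 Preliminaries

The constants $c,C>0$ may change from line to line. They depend only on $d$, $\mathcal A$ and the constants in the assumptions.

Let $m(x)=E[2Y-1\mid X=x]$. It has the sign of $u_\alpha(x)$, and $|m(x)|\ge L\min(|u_\alpha(x)|,1)$. Put $\xi_x=\sum_{i:X_i=x}(2Y_i-1)$. Let $\zeta_x=\xi_x$ if $u_\alpha(x)\ge0$, and $\zeta_x=-\xi_x$ otherwise. Then
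$$\nu_x:=E\zeta_x=nw(x)|m(x)|,\qquad \operatorname{Var}\zeta_x\le nw(x).$$
We say that $\alpha^*$ *flips* $x$ if $\mathbf 1\{u_{\alpha^*}(x)\ge0\}\ne\mathbf 1\{u_\alpha(x)\ge0\}$. Flipping $x$ changes the score by $-\zeta_x$.

**A maximal inequality.** For fixed points $x_1,\dots,x_N$ and independent centered variables $\omega_i$ bounded by $2$,
$$E\sup_B\Big|\sum_i\omega_i\mathbf 1\{x_i\in B\}\Big|\le C\sqrt N,$$
where $B$ ranges over half-spaces (van der Vaart and Wellner 1996, Corollary 2.2.8 and Theorem 2.6.4). For a set $F$ of support points, define
$$M(F)=2\sup_B\Big|\sum_{x\in F\cap B}\big(\xi_x-E[\xi_x\mid X_1,\dots,X_n]\big)\Big| .$$
Conditioning on the regressors gives
$$EM(F)\le C\sqrt{nP(X\in F)}.\tag{A.1}$$
The same bound holds if trimmed points are omitted from the sum.

Let $B_0$ be either $\{u_\alpha\ge0\}$ or $\{u_\alpha>0\}$. Then $m(x)(\mathbf 1_B(x)-\mathbf 1_{B_0}(x))\le0$ for every $x$. Hence the points of $F$ contribute at most $M(F)$ to the score of any half-space $B$ minus the score of $B_0$.

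**Local coordinates.** Write $R=R_n$, $s_x=R^du_\alpha(x)$, $y=v/R$ and $h=(h_0,h_1)=D_n(\alpha^*-\alpha)$. Then
$$R^du_{\alpha^*}(x)=s_x-h_0-h_1\cdot y .$$
In particular, $h$ can flip $x$ only if $|s_x|\le\|h\|(1+|y|)$. Integrating first over $a$ gives, for each $v$ and each $f\ge0$,
$$\int_{\mathcal A}\sum_{z\in\mathbb Z}f(s_{(z,v)})\,d\alpha\le CR^{-d}\int_{\mathbb R}f(s)\,ds.\tag{A.2}$$

**Verification of (T1)–(T3).** In (T3), Assumption 2 follows from $n=R_n^{\gamma+2d}$. In the other two cases, $-\log w(x)\sim\varphi(I(x))$ with $\varphi(t)=t\log t$ or $\varphi(t)=t$, and $\varphi(\lambda R_n)\sim\lambda\log n$ for each $\lambda>0$. Consequently:

- $nw(x)\ge n^{\eta-o(1)}$ when $I(x)\le(1-\eta)R_n$;
- $nP(I(X)>(1+\eta)R_n)\le n^{-\eta+o(1)}$;
- $nw(x)\le e^{-I(x)/2}$ when $I(x)\ge3R_n$ and $n$ is large.

Since $R_n\le\log n$ eventually, Assumptions 2 and 3 follow.

### A.2 Proofs for Sections 2 and 3

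**Proof of Proposition 2.1.** Let
$$\mathcal A_1=\{\alpha^*\in\mathcal A:u_\alpha(x)u_{\alpha^*}(x)\ge0\text{ for all }x\}\supset\mathcal A_0 .$$
The cone $Q=\{v>0:b\cdot v>0\}$ is open and nonempty, so its integer points span $\mathbb R^d$.

If $b^*\ne b$, choose an integer $v\in Q$ with $(b^*-b)\cdot v\ne0$. For large $j$, some $z\in\mathbb N$ lies strictly between $a+jb\cdot v$ and $a^*+jb^*\cdot v$. Hence $b^*=b$ throughout $\mathcal A_1$.

If $b\notin\mathbb Q^d$, some integer $v\in Q$ has $b\cdot v$ irrational. Then $\{z-jb\cdot v:z,j\in\mathbb N\}$ is dense in $\mathbb R$, so $\mathcal A_1=\{\alpha\}$.

If $b\in\mathbb Q^d$, the values of $z-b\cdot v$ on $\mathbb Z^{d+1}$ form $q^{-1}\mathbb Z$. Adding multiples of $(b\cdot v_0,v_0)$, with $v_0\in Q\cap q\mathbb Z^d$, shows that each value is taken infinitely often on $\mathbb N^{d+1}$. This gives (a) and (b), and shows that $\mathcal A_1=\operatorname{cl}\mathcal A_0$ in case (b). ∎

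**Proof of Theorem 3.1.** Steps 1 and 2 apply to both estimators.

*Step 1: concentration near $\mathcal A_1$.* Fix $x$ with $u_\alpha(x)\ne0$. With probability tending to one, $x$ is not trimmed and $\zeta_x\ge\nu_x/2$, which is of order $n$. By (A.1), all other points together offer a gain of $O_p(\sqrt n)$. So with probability tending to one, no maximizer flips $x$.

The compact sets $\{\alpha^*\in\mathcal A:u_\alpha(x)u_{\alpha^*}(x)\ge0\text{ for }|x|\le J\}$ decrease to $\mathcal A_1$ as $J\to\infty$. Hence the largest distance from a maximizer to $\mathcal A_1$ tends to zero in probability. This settles the case $b\notin\mathbb Q^d$, and gives consistency of the slopes in every case.

*Step 2: rational slopes with ties.* Let $T_j=\{x:u_\alpha(x)=0,\ |v|>j\}$ and $t_j=P(X\in T_j)$. Then $t_j>0$ and $t_j\downarrow0$. Let $S_j$ be the sum of $\xi_x$ over the untrimmed points of $T_j$. For fixed $j_0$, the central limit theorem gives
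$$n^{-1/2}(S_j)_{j\le j_0}\xrightarrow{d}(W(t_j))_{j\le j_0},$$
where $W$ is a standard Brownian motion. Trimming does not affect this limit, because it removes $o_p(n)$ conditionally centered terms.

For small enough $\lambda>0$, depending on the sample, the index $u_\alpha(x)-\lambda(|v|-j-\frac12)$ belongs to a parameter in $\mathcal A$. Among the observed points it flips exactly those in $T_j$. Its score therefore exceeds that of $\alpha$ by $-S_j$.

Fix $\eta>0$ and $J$, and suppose some maximizer has $a^*\le a-\eta$. By Step 1, outside an event of vanishing probability, it flips no untied point with $|x|\le J$. Its slopes are also so close to $b$ that its index is positive at all ties with $|x|\le J$. Its gain over $\alpha$ is then at most $M(\{|x|>J\})$, so
$$\max_{j\le j_0}(-S_j)\le M(\{|x|>J\}).$$
By (A.1), for any $\kappa>0$ the probability of this event has upper limit at most
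$$P\Big(\min_{j\le j_0}W(t_j)\ge-\kappa\Big)+C\kappa^{-1}\sqrt{P(|X|>J)} .$$
Let $J\to\infty$, then $\kappa\to0$, then $j_0\to\infty$. The bound tends to $P(W(t_j)\ge0\text{ for all }j)$. This is zero: the event that $W(t_j)<0$ infinitely often has probability at least $1/2$, and hence one by Blumenthal's zero–one law.

The case $a^*\ge a+\eta$ is the same, with reference set $\{u_\alpha>0\}$, the opposite tilt, and $S_j$ in place of $-S_j$. This proves (a), and proves (b) at point identified values.

*Step 3: rational slopes without ties.* Here $|m(x)|\ge m_0>0$ for all $x$. By Hoeffding's inequality, every untrimmed point has $\zeta_x>0$, except with probability at most $n\exp(-m_0^2(\log n)^2/2)$. On that event $\mathcal A_0\subset\widehat{\mathcal A}_{tr}$. Since $\mathcal A_1=\operatorname{cl}\mathcal A_0$, Step 1 completes the proof of (b).

*Step 4: the example.* Take $d=1$, $\alpha=(\frac12,1)$, $\mathcal A=[0,1]\times[\frac12,\frac32]$ and logistic errors. Then $\mathcal A_0=(0,1)\times\{1\}$.

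Enumerate $\mathbb N^2$ and partition it into blocks $F_1,F_2,\dots$. Each odd block is the first unused point. Each even block is $\{(N+1,N),(3N+2,3N)\}$, with $N$ more than twice every coordinate used before. Give each point of $F_j$ a mass proportional to $1/n_j$.

Let the integers $n_j$ grow fast enough. At sample size $n_{2j}$, the following then hold together with probability bounded away from zero:

- $\zeta_x>0$ on all earlier blocks;
- no later block is observed;
- the two points of $F_{2j}$ are observed once each, with $Y=0$ and $Y=1$ respectively.

The parameter $(\frac34,1+\frac1{3N})$ agrees with the sample majority at every observed point, so every maximizer does too. This forces $a^*+(b^*-1)N>1$ and $a^*+3(b^*-1)N\le2$, which give $a^*>\frac12$. Hence $d_H(\widehat{\mathcal A}_{ms},\mathcal A_0)\ge\frac12$ on this event. ∎

**Proof of Theorem 3.2.** Rounding $R$ down to a power of two preserves Assumption 2, with new constants, and changes $e_n$ by a bounded factor. So assume that $R$ and $H$ are powers of two.

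Call $x$ *inner* if $|v|\le C_1R$, and *outer* otherwise. We treat separately the shells $K\le\|h\|<2K$, where $K$ is a power of two. Since $\mathcal A$ is bounded, only $H\le K\le CR^{d+1}$ is needed. Put $\bar K=\min(K,R^d)$.

*Step 1: the signal.* By Assumption 1(ii), the open set
$$O=\{y>0:\ b\cdot y>0\text{ and }b\cdot y+|y|<c_1\text{ for all }(a,b)\in\mathcal A\}$$
is nonempty. Take small closed cubes $U_0,\dots,U_d\subset O$ around $d+1$ affinely independent points. There is then $\kappa\in(0,1)$ such that, for each $h\ne0$, the function $h_0+h_1\cdot y$ has constant sign and modulus at least $\kappa\|h\|$ on some $U_j$. For large $R$, every integer point with $y\in U_j$ and $|u_\alpha(x)|\le1$ lies in $\mathbb N^{d+1}$ and has $|x|\le c_1R$.

For $K\le R^d$, each $j$ and each sign, count the points $x\in\mathbb Z^{d+1}$ with $y\in U_j$ and $\pm s_x\in(\kappa K/2,\kappa K)$. The count is $\mathbb Z^{d+1}$-periodic in $\alpha$, and each $v$ contributes at most one point. If $\alpha$ is uniform on the unit cube, the variables $a+b\cdot v\bmod1$ are uniform and pairwise independent. So the count has mean at least $cK$ and variance at most its mean. By Chebyshev's inequality, it falls below half its mean only on a subset of $\mathcal A$ of measure at most $C/K$.

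Remove these subsets for all $j$, both signs and all dyadic $K\in[H,R^d]$. Remove also those $\alpha$ for which some inner point has $|s_x|<1/H$. By (A.2), the total measure removed is at most $C/H$.

For each remaining $\alpha$, every $h$ in shell $K$ flips at least $c\bar K$ inner points with $\nu_x\ge cR^d\bar K$. Thus
$$\sum_{x\text{ inner, flipped}}\nu_x\ge cR^d\bar K^2.\tag{A.3}$$

*Step 2: noise at inner points.* We have $-\zeta_x\le-\nu_x/2+(\nu_x/2-\zeta_x)^+$. The inequality $(r-t)^+\le r^2/(4t)$, applied with $r=\nu_x-\zeta_x$ and $t=\nu_x/2$, gives
$$E(\nu_x/2-\zeta_x)^+\le\frac{1}{2|m(x)|}\le C\Big(\frac{R^d}{|s_x|}+1\Big).$$
Inner points flipped in shell $K$ satisfy $1/H\le|s_x|\le2K(1+C_1)$. Let $\Phi_K(\alpha)$ be the sum of $R^d/|s_x|+1$ over all inner points in this range. There are $O(R^d)$ inner values of $v$, so (A.2) yields
$$\int_{\mathcal A}\Phi_K\le C\big(R^d\log(CKH)+K\big)\le CR^d\sqrt K .$$
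The last step uses $H\le K\le CR^{2d}$.

*Step 3: noise at outer points.* Outer points flipped in shell $K$ belong to $F_K=\{x\text{ outer}:|s_x|\le2K(1+|y|)\}$. By Assumption 2,
$$nP(X\in F_K)\le\Psi_K(\alpha):=C_1R^{2d}\sum_{x\in F_K}|y|^{-\gamma}.$$
By (A.2) and $\gamma>d+1$,
$$\int_{\mathcal A}\Psi_K\le CR^{d}K\sum_{|v|>C_1R}(1+|y|)|y|^{-\gamma}\le CR^{2d}K .$$
The outer points contribute at most $M(F_K)$ to the gain in score, and $EM(F_K)\le C\sqrt{\Psi_K}$.

*Step 4: summation.* A maximizer scores at least as much as $\alpha$. Take any $\alpha$ not removed in Step 1. By (A.3) and Markov's inequality, shell $K$ contains a maximizer with probability at most
$$C\,\frac{\Phi_K+\sqrt{\Psi_K}}{R^d\bar K^2}.$$
The integral of this bound over $\mathcal A$ is at most $C\sqrt K/\bar K^2$. Summing over the shells gives
$$C\big(H^{-3/2}+R^{(d+1)/2-2d}\big)\le C/H,$$
because $d\ge1$ and $H\le R^d$. Adding the measure removed in Step 1 proves the first claim.

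We have bounded the probability by a function of $\alpha$ that depends on $(R,H)$ but not otherwise on $n$ or $G$. Take $R=2^i$ and $H\asymp i^{1+\delta/2}$. The integrals of these functions are summable in $i$, so the functions tend to zero almost everywhere. This proves the second claim. ∎

**Proof of Theorem 3.3.** Fix $\delta\in(0,4]$ and put $\Delta_v=\delta R^{-d}(1+|y|)$. If $\|D_n(\alpha^*-\alpha)\|\le\delta$, then $|u_{\alpha^*}(x)-u_\alpha(x)|\le\Delta_v$.

Let $F=\{x:|u_\alpha(x)|\le2\Delta_v\}$. Set $\sigma=u_{\alpha^*}/u_\alpha$ outside $F$ and $\sigma=1$ on $F$. Then $1/2\le\sigma\le2$, and the models $(\alpha,G)$ and $(\alpha^*,G_\sigma)$ have the same choice probabilities outside $F$. On $F$, both choice probabilities are within $C\Delta_v$ of $1/2$. Comparing Hellinger distances gives
$$d_{TV}\big(P^n_{\alpha,G},P^n_{\alpha^*,G_\sigma}\big)\le t_n(\alpha):=\min\Big\{1,\ C\Big(\sum_{x\in F}nw(x)\Delta_v^2\Big)^{1/2}\Big\}.$$

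By (A.2), $F$ contains an inner point only for a set of $\alpha$ of measure at most $C\delta$. The outer part of the sum has integral at most
$$C\sum_{|v|>C_1R}R^{2d}|y|^{-\gamma}\Delta_v^3\le C\delta^3,$$
because $\gamma>d+3$. Hence $\int_{\mathcal A}t_n\le C\delta$.

Let $g_n(\alpha)$ be the integrand in the theorem, defined for all $\alpha\in\mathbb R^{d+1}$. It is an infimum of continuous functions, so it is measurable. Take $J=\lceil\eta^{-1/2}\rceil$ and $\delta=2J\eta\le4\sqrt\eta$. For $1\le j\le J$, obtain $\alpha^{(j)}$ by adding $2j\eta r_n$ to coordinate $k$ of $\alpha$.

The events $\{|\hat\alpha_k-\alpha^{(j)}_k|<\eta r_n\}$ are disjoint, so their probabilities under $P^n_{\alpha,G}$ sum to at most one. Therefore
$$\frac1J\sum_{j=1}^Jg_n(\alpha^{(j)})\le\frac1J+t_n(\alpha).$$
Now integrate over $\mathcal A$. The shifts tend to zero and $0\le g_n\le1$, so the left side integrates to $\int_{\mathcal A}g_n+o(1)$. The right side integrates to at most $C\sqrt\eta$. ∎

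### A.3 Proofs for Section 4

Define the affine lattice
$$\Lambda_n(\alpha)=\{(R_n^du_\alpha(x),\ v/R_n):x\in\mathbb Z^{d+1}\}.$$
We use the following result of Kleinbock (1999, Proposition 2.4 with Lemmas 4.1 and 4.2, for one affine form in $d$ variables). Let $\mathcal U\subset\mathbb R^{d+1}$ be bounded and measurable. Let $\mathcal W$ be a relatively compact measurable set of affine lattices with $\mu(\partial\mathcal W)=0$. Then
$$\liminf_n\operatorname{Leb}\{\alpha\in\mathcal U:\Lambda_n(\alpha)\in\mathcal W\}\ge\operatorname{Leb}(\mathcal U)\,\mu(\mathcal W).$$
Apply the portmanteau theorem and approximate the density of $\alpha$ by simple functions. This gives $(\alpha,\Lambda_n(\alpha))\xrightarrow{d}(\alpha,\Lambda)$, with $\Lambda\sim\mu$ independent of $\alpha$.

**Proof of Theorem 4.1.** By Skorokhod's representation, take copies $\alpha_n$ of $\alpha$ with $(\alpha_n,\Lambda_n(\alpha_n))\to(\alpha,\Lambda)$ almost surely. The $n$th sample is drawn under $\alpha_n$, and local coordinates are centered there. Put $\Pi_n=D_n(\mathcal A_n(\alpha_n)-\alpha_n)$ and $\Pi=\Pi(\Lambda,b)$.

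*Step 1: local geometry.* Fix $H\ge2$ and let $\mathcal C_H=\{\|h\|\le H\}$. Put $H'=H(1+\max\{|y|:I(z,y)\le2\})$. Call $x\in\mathbb N^{d+1}$ *active* if $I(x)\le2R$ and $|s_x|\le H'$. At every other point with $I(x)\le2R$, the index keeps its strict sign for all $h\in\mathcal C_H$. Call an active point *relevant* if $I(x)\le R$.

The expected number of points of $\Lambda$ in a set equals the volume of that set. So almost surely $\Lambda$ has no point with $s\in\{0,\pm H'\}$ or $y\in\partial\Gamma_b$, and $\alpha$ is interior to $\mathcal A$. Fix such a realization.

Convergence of the lattices means that $\Lambda_n(\alpha_n)$ is the image of $\Lambda$ under affine maps tending to the identity. Active points also satisfy $x/R=(b\cdot y,y)+o(1)$. Hence there is $\eta\in(0,1)$ such that, for large $n$:

- the number of active points is bounded, and each has $|s_x|\ge\eta$;
- no active point has $(1-\eta)R<I(x)\le(1+\eta)R$;
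- the relevant points, in coordinates $(s_x,y)$, converge one-to-one to the points of $\Lambda$ with $y\in\Gamma_b$ and $|s|\le H'$.

Within $\mathcal C_H$, the set $\Pi_n$ is defined by the inequalities at the relevant points. These finitely many inequalities converge to those defining $\Pi\cap\mathcal C_H$, which $h=0$ satisfies strictly. Therefore
$$d_H(\Pi_n\cap\mathcal C_H,\ \Pi\cap\mathcal C_H)\to0.\tag{A.4}$$

*Step 2: local maximizers.* By Assumption 3, with conditional probability tending to one, no observation has $I(x)>(1+\eta)R$. At each relevant point, Chebyshev's inequality gives
$$P(\zeta_x\le0)\le\frac1{nw(x)m(x)^2}\le\frac{R^{2d}}{L^2\eta^2\,nw(x)}\to0 .$$
So with probability tending to one, the maximizers of the score over $\mathcal C_H$ are exactly the $h$ that flip no relevant point. The closure of this set is $\Pi_n\cap\mathcal C_H$.

*Step 3: removing the cube.* Let $\delta_H=\limsup_nP(e_n>H/2)$. By Theorem 3.2 and absolute continuity, $\delta_H\to0$ as $H\to\infty$.

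For large $n$, the cube $\mathcal C_H$ lies inside the rescaled parameter space. When $e_n\le H/2$, the global maximizers are then the maximizers over $\mathcal C_H$. On the event of Step 2, this gives
$$D_n(\operatorname{cl}\widehat{\mathcal A}_{ms}-\alpha_n)=\Pi_n\cap\mathcal C_H\subset\mathcal C_{H/2}.$$
Since $\Pi_n$ is convex and contains $0$, it follows that $\Pi_n\subset\mathcal C_{H/2}$. Letting $H\to\infty$ proves (a).

By (A.4) and convexity, $\Pi\subset\mathcal C_{H/2}$ with probability at least $1-\delta_H$. Hence $\Pi$ is almost surely a bounded polytope with $0$ in its interior, and $\Pi_n\to\Pi$ in probability. This proves (b).

*Step 4: indistinguishability.* Suppose $\Pi_n\subset\mathcal C_H$, and let $\alpha^*$ be interior to $\mathcal A_n(\alpha_n)$. By Step 1, the ratio $u_{\alpha^*}(x)/u_{\alpha_n}(x)$ is positive whenever $I(x)\le(1+\eta)R$. Let $\sigma$ equal this ratio at those points, and one elsewhere. The choice probabilities of $(\alpha_n,G)$ and $(\alpha^*,G_\sigma)$ then agree at those points. The total variation distance between the two samples is at most $nP(I(X)>(1+\eta)R)$. This bound tends to zero and does not depend on $\alpha^*$. Letting $H\to\infty$ proves (c). ∎

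**Proof of Corollary 4.2.** Let $p_n(\alpha)=P_\alpha(\operatorname{cl}\widehat{\mathcal A}_{ms}=\mathcal A_n(\alpha))$. By Theorem 4.1(a), $p_n\to1$ in probability. When $p_n>\max(\tau,1-\tau)$, points of $\mathcal A_n(\alpha)$ have coverage above $\tau$ and all other points have coverage below $\tau$. This proves (a).

For (b), suppose a limit law exists for all $\alpha$ in a set $\mathcal U$ of positive measure, and draw $\alpha$ uniformly from $\mathcal U$. Along a subsequence, $p_n\to1$ almost everywhere. Along that subsequence, the nonrandom sets $D_n(\mathcal A_n(\alpha)-\alpha)$ must then converge for almost every $\alpha\in\mathcal U$. By Theorem 4.1(b), $\Pi(\Lambda,b)$ is nonrandom given $\alpha$, so it contains a fixed ball around $0$.

However, for every $\eta>0$, with positive probability $\Lambda$ has a point with $y\in\Gamma_b$ and $0<s<\eta$. Such a point excludes $h=(\eta,0)$ from $\Pi(\Lambda,b)$. This is a contradiction. ∎
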